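# A One-Inequality Convergence Proof for the Accelerated Hybrid Mann-type Algorithm

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short, self-contained proof of the weak convergence theorem of Thammasiri and Ungchittrakool for their accelerated hybrid Mann-type algorithm. The algorithm seeks a common solution of a monotone Lipschitz variational inequality and a fixed point problem for a quasi-nonexpansive mapping $U$ with $I-U$ demiclosed at zero. Our proof rests on one descent inequality for an energy that is nonnegative by definition and contains no parameter of the algorithm. It needs neither a lower estimate for the energy nor the Alvarez–Attouch lemma. With the other hypotheses unchanged, it covers arbitrary inertial parameters in $[0,\mu]$ with $\mu<1/3$, whereas the original theorem requires non-decreasing parameters and $\mu<1/5$. An example shows that $1/3$ cannot be increased.

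**Keywords:** Mann-type algorithm; inertial method; Tseng's method; Lyapunov function; variational inequality problem; fixed point problem

**MSC:** 47H05; 47H09; 47J25; 65K15

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subseteq H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. For $U:H\to H$, write $Fix(U)=\{p\in H: Up=p\}$. We call $U$ *quasi-nonexpansive* when this set is nonempty and $\|Ux-p\|\le\|x-p\|$ whenever $x\in H$ and $p\in Fix(U)$. The classical way to approximate a fixed point is Mann's iteration [10],
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nUx_n .$$

Given $F:H\to H$, the solutions of the associated variational inequality form the set
$$VI(C,F)=\{p\in C:\ \langle Fp,x-p\rangle\ge0\ \text{ for all }x\in C\}.$$
For monotone and Lipschitz $F$, Korpelevich [8] approximated a solution with two projections per step. Tseng [16] reduced this to one:
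$$y_n=P_C(x_n-\lambda Fx_n),\qquad x_{n+1}=y_n-\lambda(Fy_n-Fx_n).$$

Thong and Hieu [15] combined the steps of Mann and Tseng with an inertial term. Thammasiri and Ungchittrakool [14] then allowed three vectors in the final average. From $x_0,x_1\in H$, their algorithm computes, for $n\ge1$,
$$\begin{cases}
w_n=x_n+\mu_n(x_n-x_{n-1}),\\
y_n=P_C(w_n-\lambda Fw_n),\\
z_n=y_n-\lambda(Fy_n-Fw_n),\\
x_{n+1}=\gamma_nw_n+\beta_nz_n+\alpha_nUz_n .
\end{cases}\tag{1.1}$$

**Theorem 1.1** ([14, Theorem 3.1]). *Suppose that $F$ is monotone and $L$-Lipschitz, $0<\lambda<1/L$, $U$ is quasi-nonexpansive, $I-U$ is demiclosed at zero, and $Fix(U)\cap VI(C,F)\neq\emptyset$. Suppose also that $\{\mu_n\}$ is non-decreasing and*
$$0\le\mu_n\le\mu<\tfrac15,\quad 0<\alpha<\alpha_n\le\tfrac12,\quad 0\le\beta_n\le\tfrac12,\quad \tfrac12\le\gamma_n<1,\quad \alpha_n+\beta_n+\gamma_n=1 .$$
*Then the iterates $x_n$ of (1.1) have a weak limit in $Fix(U)\cap VI(C,F)$.*

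The proof in [14] handles inertia by the method of Alvarez and Attouch [1]. For a solution $p$, this method has three stages.

1. The monotonicity of $\{\mu_n\}$ is used to show that a quantity such as
$$\Lambda_n=\|x_n-p\|^2-\mu_n\|x_{n-1}-p\|^2+2\mu_n\|x_n-x_{n-1}\|^2\tag{1.2}$$
is non-increasing.
2. A separate argument bounds this quantity from below, which gives $\sum\|x_n-x_{n-1}\|^2<\infty$.
3. This sum is inserted in a second recursion, the Alvarez–Attouch lemma, to show that $\|x_n-p\|$ converges.

The same stages appear in the analyses of inertial Tseng methods in [2, 5]. They also appear in the streamlined treatment of inertial Mann iterations by Maulén, Fierro and Peypouquet [11, Theorem 4], which is the closest general result known to us.

There are other routes. For a proximal method with constant parameters, Iyiola and Shehu [7] estimate a quantity of type (1.2) directly from below and then adapt Opial's argument to weighted differences of squared distances. Malitsky and Tam [9] also avoid the method of [1] for constant inertia. Attouch and Cabot [3] treat non-monotone parameters for the relaxed proximal algorithm by means of auxiliary infinite series, so the possibility of dropping monotonicity is not itself new.

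The aim of this paper is to replace all three stages by one inequality. With $d_n=x_n-x_{n-1}$, we use the energy
$$E_n=2\|x_n-p\|^2+\max\{0,\ 2\langle d_n,x_n-p\rangle+\|d_n\|^2\}.$$
It does not involve $\mu_n$, so consecutive parameters are never compared. It is visibly nonnegative, so stage 2 disappears. Its descent inequality forces its second term to zero, so stage 3 disappears too. We have not found this energy in the literature. The other ingredients are classical; they are proved where they are used and credited in Remark 3.4.

## 2. Preliminaries

We write $\to$ for norm convergence, $\rightharpoonup$ for weak convergence, and $[t]_+=\max\{t,0\}$.

**Definition 2.1.** An operator $F:H\to H$ is *monotone* if $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y$. It is *$L$-Lipschitz*, where $L>0$, if $\|Fx-Fy\|\le L\|x-y\|$ for all $x,y$. For $U:H\to H$, we say that $I-U$ is *demiclosed at zero* if $u_n\rightharpoonup u$ and $u_n-Uu_n\to0$ together imply $Uu=u$.

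If $y=P_Cu$ and $x\in C$, then $t\mapsto\|u-y-t(x-y)\|^2$ attains its minimum over $[0,1]$ at $t=0$. Its derivative there is nonnegative, that is,
$$\langle u-y,\,y-x\rangle\ge0 .\tag{2.1}$$

We use two textbook facts about weak convergence [4]. First, closed convex sets are weakly closed. Second, every bounded sequence in $H$ has a weakly convergent subsequence. Consequently, a bounded sequence converges weakly if all its weakly convergent subsequences have the same limit.

## 3. Main Results

The following statement contains Theorem 1.1.

**Theorem 3.1.** *Suppose that $F:H\to H$ is monotone and $L$-Lipschitz, $0<\lambda<1/L$, $U:H\to H$ is quasi-nonexpansive, $I-U$ is demiclosed at zero, and $\Omega:=Fix(U)\cap VI(C,F)\ne\emptyset$. Suppose also that, for all $n\geq1$,*
$$0\le\mu_n\le\mu<\tfrac13,\qquad \alpha_n\ge\alpha>0,\qquad\beta_n\ge0,\qquad\gamma_n\ge\tfrac12,\qquad\alpha_n+\beta_n+\gamma_n=1 .$$
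*Then, for any $x_0,x_1\in H$, the iterates $x_n$ of (1.1) have a weak limit in $\Omega$.*

*Proof.* Fix $p\in\Omega$, and put $d_n=x_n-x_{n-1}$ and $r_n=(1-\lambda^2L^2)\|w_n-y_n\|^2\ge0$.

**Claim 1.** $\ 2\langle x_{n+1}-w_n,\,x_{n+1}-p\rangle\le-\alpha r_n$.

Since $(w_n-\lambda Fw_n)-y_n=(w_n-z_n)-\lambda Fy_n$, inequality (2.1) and the monotonicity of $F$ give
$$\langle w_n-z_n,\,y_n-x\rangle\ge\lambda\langle Fy_n,\,y_n-x\rangle\ge\lambda\langle Fx,\,y_n-x\rangle\qquad(x\in C).\tag{3.1}$$
For $x=p$ the last term is nonnegative. Also $\|z_n-y_n\|\le\lambda L\|w_n-y_n\|$. Hence
$$\|w_n-p\|^2-\|z_n-p\|^2=\|w_n-y_n\|^2-\|z_n-y_n\|^2+2\langle w_n-z_n,\,y_n-p\rangle\ge r_n ,$$
and so $\|Uz_n-p\|^2\le\|z_n-p\|^2\le\|w_n-p\|^2-r_n$. Because $\gamma_n\geq\frac12$, the point
$$2x_{n+1}-w_n=(2\gamma_n-1)w_n+2\beta_nz_n+2\alpha_nUz_n$$
is a convex combination of $w_n$, $z_n$ and $Uz_n$. Convexity of $\|\cdot\|^2$ now yields
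$$4\langle x_{n+1}-w_n,\,x_{n+1}-p\rangle=\|2x_{n+1}-w_n-p\|^2-\|w_n-p\|^2\le-2\alpha r_n .$$

**Claim 2.** $\ d_n\to0$, $\ r_n\to0$, and $\|x_n-p\|$ converges.

Put
$$h_n=\big[\,2\langle d_n,x_n-p\rangle+\|d_n\|^2\,\big]_+,\qquad E_n=2\|x_n-p\|^2+h_n,\qquad s_n=h_n+\|d_{n+1}\|^2 .$$
Insert $x_{n+1}-w_n=d_{n+1}-\mu_nd_n$ in Claim 1 and use $2\langle d_n,d_{n+1}\rangle\le\|d_n\|^2+\|d_{n+1}\|^2$:
$$2\langle d_{n+1},x_{n+1}-p\rangle+\alpha r_n\le\mu_n\big(2\langle d_n,x_n-p\rangle+2\langle d_n,d_{n+1}\rangle\big)\le\mu s_n .$$
As $r_n,s_n\ge0$, it follows that
$$h_{n+1}\le\mu s_n+\|d_{n+1}\|^2,$$
$$\|x_{n+1}-p\|^2-\|x_n-p\|^2=2\langle d_{n+1},x_{n+1}-p\rangle-\|d_{n+1}\|^2\le\mu s_n-\|d_{n+1}\|^2-\alpha r_n .$$
Add the first line to twice the second and subtract $h_n$. The result is
$$E_{n+1}-E_n\le-(1-3\mu)s_n-2\alpha r_n .\tag{3.2}$$
Thus the nonnegative sequence $\{E_n\}$ is non-increasing and converges, and (3.2) forces $s_n\to0$ and $r_n\to0$. In particular $d_n\to0$ and $h_n\to0$, so $\|x_n-p\|^2=(E_n-h_n)/2$ converges.

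**Claim 3.** $\{x_n\}$ has a weak limit in $\Omega$.

By Claim 2, $\{x_n\}$ is bounded, and $x_{n+1}-x_n$, $w_n-x_n$, $y_n-w_n$ and hence $z_n-y_n$ tend to zero. Therefore
$$\alpha\|Uz_n-z_n\|\le\alpha_n\|Uz_n-z_n\|=\|x_{n+1}-z_n-\gamma_n(w_n-z_n)\|\to0 .$$
Let $x_{n_k}\rightharpoonup q$. Then $z_{n_k}\rightharpoonup q$ gives $Uq=q$ by demiclosedness, and $y_{n_k}\rightharpoonup q$ gives $q\in C$. Passing to the limit along $n_k$ in (3.1), we get $\langle Fx,x-q\rangle\ge0$ for all $x\in C$. Replace $x$ by $q+t(x-q)$ with $0<t\le1$, divide by $t$, and let $t\to0$. This gives $\langle Fq,x-q\rangle\ge0$, so $q\in\Omega$.

If another subsequence converges weakly to $q'$, then $q'\in\Omega$ as well. By Claim 2, applied to $q$ and to $q'$, the sequence
$$2\langle x_n,q-q'\rangle=\|x_n-q'\|^2-\|x_n-q\|^2+\|q\|^2-\|q'\|^2$$
converges. Its limits along the two subsequences agree, so $\langle q,q-q'\rangle=\langle q',q-q'\rangle$, that is, $q=q'$. Hence $x_n\rightharpoonup q$. ∎

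**Corollary 3.2** (Thammasiri and Ungchittrakool [14]). *Theorem 1.1 holds.*

*Proof.* Its hypotheses imply those of Theorem 3.1. ∎

**Corollary 3.3** (cf. Thong and Hieu [15, Theorem 3.1]). *Let $F$, $U$, $\lambda$, $\Omega$ and $\{\mu_n\}$ be as in Theorem 3.1, and let $0<\alpha\le\alpha_n\le\frac12$. If the last line of (1.1) is replaced by $x_{n+1}=(1-\alpha_n)w_n+\alpha_nUz_n$, then $\{x_n\}$ has a weak limit in $\Omega$.*

*Proof.* Apply Theorem 3.1 with $\beta_n=0$ and $\gamma_n=1-\alpha_n$. ∎

**Remark 3.4.** The estimate for $\|z_n-p\|$ in Claim 1 is Tseng's [16], derived as in [5, Proposition 3]. Passing to $2x_{n+1}-w_n$ is the familiar reflection description of firm nonexpansiveness [4]. Claim 3 uses the arguments of Minty [12] and Opial [13].

Positive parts already occur in [1], where they are applied to $\|x_n-p\|^2-\|x_{n-1}-p\|^2$ after $\sum\|d_n\|^2<\infty$ has been proved. Here
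$$h_n=\big[\|x_n-p\|^2-\|x_{n-1}-p\|^2+2\|d_n\|^2\big]_+ .$$
Our contribution is to place $2\|d_n\|^2$ inside the positive part and to make the result a term of the energy. This is what reduces the three stages to (3.2).

## 4. Numerical Examples

Both examples are computed exactly. The first compares the two energies when $\{\mu_n\}$ oscillates.

**Example 4.1.** Take $H=C=\mathbb R$, $Fx=x$, $U=I$, $\lambda=\gamma_n=\frac12$ and $\alpha_n=\beta_n=\frac14$. Then $\Omega=\{0\}$, $z_n=\frac34w_n$ and $x_{n+1}=\frac78w_n$. Let $\mu_n=\frac14$ for odd $n$ and $\mu_n=0$ for even $n$, and start from $x_0=x_1=8$. With $p=0$ we obtain the following values.

| $n$ | $x_n$ | $\Lambda_n$ | $E_n$ |
|---|---|---|---|
| 1 | $8$ | $48$ | $128$ |
| 2 | $7$ | $49$ | $98$ |
| 3 | $49/8$ | $3283/128$ | $2401/32$ |

The quantity (1.2) increases at the first step, while $E_n$ decreases as (3.2) requires.

The second example shows that $\frac13$ cannot be replaced by a larger number in Theorem 3.1. Plane rotations were used to test such bounds numerically by Cortild and Peypouquet [6, Section 3.2].

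**Example 4.2.** Let $\frac13<\mu<1$, and identify $H=C=\mathbb R^2$ with $\mathbb C$. Take $F=0$, $L=1$, $\lambda=\alpha_n=\gamma_n=\frac12$, $\beta_n=0$ and $\mu_n=\mu$. Then $z_n=w_n$. Choose $\theta\in(0,\pi/2)$ with $\cos\theta=(1-\mu)/(2\mu)$, and set
$$\zeta=e^{i\theta},\qquad m=1+\mu-\mu/\zeta,\qquad\omega=(2\zeta-m)/m .$$
Here $|m|\ge1$, so $\omega$ is well defined. We have $|\omega|=1$, because
$$|2\zeta-m|^2-|m|^2=4\big(1-(1+\mu)\cos\theta+\mu\cos2\theta\big)=4(1-\cos\theta)(1-\mu-2\mu\cos\theta)=0 .$$
Moreover $\omega\ne1$, because $\zeta-m=(\zeta-1)(\zeta-\mu)/\zeta\neq0$. Thus $Ux=\omega x$ is a rotation with $Fix(U)=\{0\}$, and every hypothesis of Theorem 3.1 holds except $\mu<\frac13$.

Start from $x_0=1$ and $x_1=\zeta$. By induction, $w_n=m\zeta^n$ and $x_{n+1}=\frac12(1+\omega)m\zeta^n=\zeta^{n+1}$. Hence $|x_{n+1}-x_n|=|\zeta-1|>0$ for all $n$, and $\{x_n\}$ does not converge.

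## 5. Conclusions

We have proved the theorem of Thammasiri and Ungchittrakool in full, using only the projection inequality, elementary inner product estimates and basic facts about weak convergence. The whole effect of inertia is controlled by the single inequality (3.2).

Under their remaining hypotheses, the same proof gives weak convergence of (1.1) for every sequence $\{\mu_n\}\subseteq[0,\mu]$ with $\mu<\frac13$, monotone or not. Convergence can fail for each constant inertial parameter in $(\frac13,1)$. The endpoint $\mu=\frac13$ is not treated here.
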